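# Trivial equivalents of integer monotonous labelling problems of bounded order in time almost linear in the number of labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By a theorem of Schlesinger and Flach, every monotonous (supermodular) labelling problem has a trivial equivalent. We strengthen this theorem to an almost optimal construction. Suppose that a problem has $k$ labels and $m$ terms, each depending on a bounded number of pixels and taking integer values of magnitude at most $U$. Then an exactly trivial equivalent and an optimal labelling can be computed deterministically in time $(mk)^{1+o(1)}(\log U)^{O(1)}$, given access to individual values of the terms. For pairwise terms, the known reductions to maximum flow read of the order of $mk^2$ values. We show that $\Omega(mk)$ values must be read. For terms on up to $r$ pixels, with $r$ arbitrary, we show that reading $mk\,(r\log mkU)^{O(1)}$ values suffices. This last bound does not concern running time.

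## 1. FORMULATION OF THE PROBLEM

Let $T$ be a finite set of pixels and $K=\{0,\dots,k-1\}$, $k\ge2$, an ordered set of labels. A labelling is a point $x\in K^T$. Coordinatewise minimum and maximum are written $\wedge$ and $\vee$. Logarithms are binary, and $[P]$ is the indicator of a condition $P$.

Let $\mathfrak I$ be a family of $m$ nonempty subsets of $T$ that contains all singletons. The largest size $r$ of a member is the *order* of the problem. Each $e\in\mathfrak I$ carries a term $g_e:K^e\to\mathbb Z$ with $|g_e|\le U$, where $U\ge2$ is known. An optimal labelling maximises

$$G(x)=\sum_{e\in\mathfrak I}g_e(x).$$

The problem is *monotonous* if every term satisfies

$$g_e(x)+g_e(y)\le g_e(x\wedge y)+g_e(x\vee y).\tag{1}$$

An *equivalent transformation* replaces the terms by

$$g'_e(x)=g_e(x)+\sum_{t\in e}\varphi_{et}(x_t),\qquad\text{where }\sum_{e\ni t}\varphi_{et}(a)=0\text{ for all }t,a.\tag{2}$$

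It leaves $G$ unchanged. A problem is *trivial* if one labelling maximises all its terms at once. For $r=2$ these are the notions of Schlesinger and Flach [16]. They absorb singleton terms into pairwise ones, which preserves triviality.

A transformation (2) consists of

$$N=k\sum_{e\in\mathfrak I}|e|\le rmk$$

numbers, whereas the tables of the terms may contain of the order of $mk^r$. An *evaluation* obtains one value $g_e(x)$, from a table or a subroutine, and counts as one operation.

Theorem 5 of [16] states that a monotonous problem of order two has a trivial equivalent. A proof is given in [18], and existence for higher orders and more general label sets follows from [11]. We ask how much work it takes to find the equivalent. The best methods known to us fall into two groups.

The first group uses flows. For $r=2$ the reductions of Ishikawa [10] and of D. Schlesinger and Flach [15] give networks with of the order of $mk^2$ arcs. With the flow algorithm of [6] they take time $(mk^2)^{1+o(1)}(\log U)^{O(1)}$. Networks with $O(mk)$ arcs are known for special terms, such as absolute differences [9]. For general pairwise terms the memory has been reduced to $O(mk)$, without a corresponding bound on time [2]. Axiotis et al. [4] handle sums of small submodular set functions by repeatedly approximating residual terms with cut functions. With $k$ labels, their approximating graphs again have of the order of $k^2$ arcs per term.

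The second group treats a single function on $K^n$. Searching in Monge arrays [1] uses $k(\log k)^{O(n)}$ evaluations. Cutting planes [12] use $O((nk)^2\log nkU)$. First-order methods [3, 5] need a number polynomial in $U$ to reach the exact optimum.

Our main result is Theorem 4. For every fixed order it gives time $(mk)^{1+o(1)}(\log U)^{O(1)}$, and the exponent of $mk$ cannot be lowered. For a single integer function on $K^n$, Theorem 3 gives $O(n^6k\log^2k\log U)$ evaluations.

The outer iteration follows the idea of [4]. The new ingredients are an approximation whose size is nearly linear in $k$, ways of finding it without reading the whole term, and a way of making the iteration end exactly.

## 2. DESCRIPTION OF THE APPROACH

### 2.1. Residuals and the gap

We work with the costs $f_e=-g_e$ and $F=-G$. They are *submodular*, that is, they satisfy the reverse of (1). A sum of functions of single coordinates is called *separable*. Adding a separable function preserves submodularity.

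A *state* is a family of functions $h_e\ge0$ on $K^e$, called *residuals*, such that each $h_e-f_e$ is separable and $h=\sum_eh_e$ differs from $F$ by a constant. A state is stored as the $N$ numbers that describe its separable parts. One value of $h_e$ costs one evaluation.

The *gap* of a state is $\gamma=\min h$. Since $F$ is integer-valued,

$$h(x)=\gamma\ \text{ if }x\text{ is optimal},\qquad h(x)\ge\gamma+1\ \text{ otherwise}.\tag{3}$$

A state with zero gap gives a trivial equivalent. Indeed, write $f_e-h_e=\sum_{t\in e}\varphi_{et}(x_t)$. The total of these functions is constant, so $\sum_{e\ni t}\varphi_{et}(a)$ does not depend on $a$. Subtracting this number from $\varphi_{\{t\}t}$ gives (2). Then $g'_e=-h_e+\text{const}$, and all residuals vanish at any optimal labelling.

### 2.2. Two properties of submodular functions

A *box* is a set $B=[y,y']=\{x:y\le x\le y'\}$ with $y\le y'$. Every maximal chain in it has

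$$\operatorname{len}B=1+\sum_i(y'_i-y_i)$$

points. The first property is Edmonds' greedy construction [8].

**Lemma 1.** Let $f$ be submodular on a box, and let $y^0<\dots<y^q$ be a maximal chain whose step $s$ raises coordinate $i_s$ to $a_s$. The separable function

$$\ell(x)=f(y^0)+\sum_{s=1}^q\bigl(f(y^s)-f(y^{s-1})\bigr)[x_{i_s}\ge a_s]\tag{4}$$

equals $f$ on the chain and is at most $f$ everywhere.

*Proof.* Equality on the chain follows by telescoping. For any $x$,

$$f(x)-f(y^0)=\sum_s\bigl(f(x\wedge y^s)-f(x\wedge y^{s-1})\bigr).$$

If $x_{i_s}<a_s$, summand $s$ is zero. Otherwise $(x\wedge y^s)\vee y^{s-1}=y^s$, and by submodularity the summand is at least $f(y^s)-f(y^{s-1})$. ∎

We call (4) the *greedy minorant* of the chain. The second property adapts an argument used for set functions in [7].

**Lemma 2.** Let $h\ge0$ be submodular on a box, and let $x$ be a point of it. Suppose that for all coordinates $i,j$, including $i=j$, a point $y^{ij}$ satisfies $y^{ij}_i\ge x_i$ and $y^{ij}_j\le x_j$. Then $h(x)\le\sum_{i,j}h(y^{ij})$.

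*Proof.* The point $\bigwedge_jy^{ij}$ is at most $x$ and agrees with $x$ in coordinate $i$. Hence $x=\bigvee_i\bigwedge_jy^{ij}$. Since $h\ge0$, both $h(y\wedge z)$ and $h(y\vee z)$ are at most $h(y)+h(z)$. ∎

### 2.3. Cut functions and flows

A *cut function* is a nonnegative linear combination of indicators $[x_t\ge a,\ x_{t'}\le b]$, where $a,b\in K$, and $a=b$ if $t=t'$. These indicators are its *arcs*. In particular, a nonnegative function of one pixel is a cut function with $k$ arcs.

We use the theorem of [6]: a maximum flow in a directed network with $M$ arcs and polynomially bounded integer capacities can be found deterministically in time $M^{1+o(1)}$. By capacity scaling, integer capacities of $b$ bits require time $M^{1+o(1)}b^{O(1)}$, and the flow can be taken integral.

**Lemma 3.** Let $c_e$ be a cut function on $K^e$ for each $e\in\mathfrak I$, and let $v=\min\sum_ec_e$. One maximum flow computation gives separable functions $\ell_e\le c_e$ on $K^e$ with $\sum_e\ell_e\equiv v$. In particular, $\ell_e(z)=c_e(z)$ at every minimiser $z$ of $\sum_ec_e$.

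*Proof.* Take nodes $(t,a)$ for $0\le a\le k$. Identify all $(t,0)$ with the source and all $(t,k)$ with the sink. Represent $[x_t\ge a,\ x_{t'}\le b]$ by an arc $(t,a)\to(t',b+1)$ whose capacity is its coefficient. Add *order arcs* $(t,a+1)\to(t,a)$ for $1\le a\le k-2$, with capacity exceeding the total capacity of the preceding arcs.

The cuts crossed by no order arc correspond to labellings. The source side of $x$ has the indicator $\chi_x(t,a)=[x_t\ge a]$, and the capacity of this cut is $\sum_ec_e(x)$. So a maximum flow $\psi$ has value $v$. By flow conservation,

$$\sum_{p\to q}\psi(p\to q)\bigl(\chi_x(p)-\chi_x(q)\bigr)=v\quad\text{for every }x.$$

Let $\ell_e$ collect the summands of the arcs of $c_e$, with the order arcs of $t$ assigned to $\{t\}$. An order arc contributes at most zero. Any other arc contributes at most its capacity times its indicator. Hence $\ell_e\le c_e$. ∎

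If $c_e\le h_e$ for all $e$, replacing $h_e$ by $h_e-\ell_e$ gives a state with gap $\gamma-v$. We call this a *step*. To make steps cheap, we need cut functions close to the residuals and with few arcs.

### 2.4. Ascending families of boxes

Boxes $B_1,\dots,B_q$ form an *ascending family* if both their lower and their upper corners are nondecreasing. For $s<s'$, $w\in B_s$ and $x\in B_{s'}$, we then have $w\wedge x\in B_s$ and $w\vee x\in B_{s'}$.

The next lemma combines monotonicity of minimisers [17] with the divide and conquer used for Monge arrays [1].

**Lemma 4.** Let $h$ be submodular on a box $D$, and let $B_1,\dots,B_q\subseteq D$ be ascending, with $q\le\operatorname{len}D$. Suppose that $h$ can be minimised on any box $B$ contained in some $B_s$ with $\Lambda\operatorname{len}B$ evaluations. Then it can be minimised on all the $B_s$ with a total of $2\Lambda\operatorname{len}D\cdot\log 2q$ evaluations.

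*Proof.* A recursive call receives an interval of indices and a region $[y,y']$. For each of these indices $s$, the region contains a minimiser of $h$ on $B_s$. The first region is $D$.

For the middle index $s_0$, find a minimiser $x$ on $B_{s_0}\cap[y,y']$. It is a minimiser on $B_{s_0}$. If $s<s_0$ and $w\in[y,y']$ is a minimiser on $B_s$, then

$$h(w\wedge x)\le h(w)+h(x)-h(w\vee x)\le h(w).$$

So the region $[y,x]$ serves the smaller indices. Symmetrically, $[x,y']$ serves the larger ones.

The regions at one depth follow one another along a chain. Their lengths therefore total at most $\operatorname{len}D+q\le2\operatorname{len}D$. There are at most $\log2q$ depths. ∎

A box with at most one nontrivial side is minimised by reading its $\operatorname{len}B$ values. The slices $\{x_i=a\}$ of a box along a nontrivial side form an ascending family with one nontrivial side fewer. By induction, every box $B$ of dimension at most $r$ is minimised with $\Lambda\operatorname{len}B$ evaluations, where

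$$\Lambda=(2\log2k)^{r-1}.\tag{5}$$

This takes $r^{O(1)}$ arithmetic operations per evaluation. We keep $\Lambda$ as a parameter, since Section 3 provides another value.

For a box $D\subseteq K^n$ and coordinates $i\ne j$, put

$$Q(a,b)=\{x\in D:x_i\ge a,\ x_j\le b\},$$

where $a$ and $b$ range over sides $i$ and $j$ of $D$. A *test* is any procedure that receives an ascending family of at most $k$ boxes and marks each box *low* or *high*.

**Lemma 5.** With at most $\lceil\log(k+1)\rceil$ tests one obtains a nondecreasing integer function $\beta$ with two properties. If $b\le\beta(a)$, then $Q(a,b)$ is contained in a box marked high. If $b>\beta(a)$, then $Q(a,b)$ contains a box marked low.

*Proof.* Maintain nondecreasing functions $\beta,\beta'$ such that the first conclusion holds for $b\le\beta(a)$ and the second for $b\ge\beta'(a)$. Initially they are the constants just below and just above side $j$.

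For all $a$ with $\beta'(a)-\beta(a)\ge2$, test the boxes $Q(a,b_a)$, where $b_a=\lfloor(\beta(a)+\beta'(a))/2\rfloor$. They form an ascending family. Set $\beta(a)=b_a$ if the answer is high, and $\beta'(a)=b_a$ if it is low.

Then replace $\beta(a)$ by $\max_{a'\le a}\beta(a')$ and $\beta'(a)$ by $\min_{a'\ge a}\beta'(a')$. The invariant persists, because $Q(a,b)$ shrinks as $a$ grows and expands as $b$ grows.

Each difference $d=\beta'(a)-\beta(a)\ge2$ becomes at most $\lceil d/2\rceil$, and no difference increases. Initially $d\le k+1$, so after the stated number of tests $\beta'\le\beta+1$. ∎

### 2.5. Approximation by a cut function with few arcs

Fix $\varepsilon>0$ and an integer $L\ge1$, and put

$$W=2^{L-1}\varepsilon,\qquad\alpha=2r^2L.$$

**Theorem 1.** Let $h_e\ge0$ be submodular on $K^e$, with $|e|\le r$. There is a cut function $c_e$ with $O(|e|^2kL)$ arcs such that

$$\frac{\min(h_e,W)-|e|^2\varepsilon}{\alpha}\le c_e\le h_e.\tag{6}$$

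It can be found with $O(\Lambda|e|^3kL\log^22k)$ evaluations.

*Proof.* For $i,j\in e$ define

$$H_{ij}(a,b)=\min\{h_e(y):y_i\ge a,\ y_j\le b\},$$

where only $a=b$ is used when $i=j$. By the definition and Lemma 2,

$$\max_{i,j}H_{ij}(x_i,x_j)\le h_e(x)\le\sum_{i,j}H_{ij}(x_i,x_j).\tag{7}$$

Each $H_{ii}(x_i,x_i)$ is a cut function with $k$ arcs. One application of Lemma 4 computes it.

Now let $i\ne j$ and $H=H_{ij}$. This function is nonnegative, nondecreasing in $a$ and nonincreasing in $b$. It is also submodular on $K^2$: the meet and join of points admissible for $(a,b)$ and $(a',b')$ are admissible for the meet and join of these pairs.

Fix a level $\Delta>0$. Apply Lemma 5 in $D=K^e$, marking a box high exactly when the minimum of $h_e$ on it is at least $\Delta$. Lemma 4 performs these tests. We obtain a nondecreasing $\beta$ with

$$H(a,b)\ge\Delta\iff b\le\beta(a).\tag{8}$$

Choose a maximal chain in $K^2$ through all points $(a,\beta(a))$ with $\beta(a)\ge0$. Its $2k-1$ points define an ascending family of boxes $Q(a,b)$. One more application of Lemma 4 therefore computes $H$ along the chain.

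By the monotonicity of $H$, the greedy minorant of this chain has the form $A(a)-B(b)$ with both $A$ and $B$ nondecreasing. Put

$$p_{ij\Delta}(a,b)=\max\{A(a)-B(b),\,0\}.$$

This function has three properties.

- It lies between $0$ and $H$, by Lemma 1 and $H\ge0$.
- It is at least $\Delta$ wherever $H\ge\Delta$. At such a point $b\le\beta(a)$, so $A(a)-B(b)\ge A(a)-B(\beta(a))=H(a,\beta(a))\ge\Delta$.
- It is a cut function with fewer than $2k$ arcs. Indeed, $p_{ij\Delta}(a,b)=\int[B(b)\le\tau<A(a)]\,d\tau$. Between consecutive members of the list of all values of $A$ and $B$, the integrand is zero or a fixed indicator $[a\ge a_0,\ b\le b_0]$.

Use the $L$ levels $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots,W$, and set

$$c_e(x)=\frac1{r^2L}\Bigl(\sum_iH_{ii}(x_i,x_i)+\sum_{i\ne j}\sum_\Delta p_{ij\Delta}(x_i,x_j)\Bigr).$$

There are at most $r^2L$ summands, each at most $h_e(x)$. This gives the upper bound in (6).

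Where $H_{ij}\ge\varepsilon$, the largest level not exceeding $H_{ij}$ is at least $\min(H_{ij},W)/2$. Hence $2\sum_\Delta p_{ij\Delta}\ge\min(H_{ij},W)-\varepsilon$ everywhere. The lower bound follows from (7) and the subadditivity of $\min(\cdot,W)$ on nonnegative numbers.

Lemma 4 was used $O(|e|^2L\log2k)$ times, with $\operatorname{len}D\le|e|k$. ∎

### 2.6. Transformation into a trivial problem

Put $R=\sum_e|e|^2$ and $\varepsilon=1/(4R^2)$. Take the least $L$ for which $W\ge2NU+1$. Since $R\le N^2$, we have $L=\Theta(\log NU)$.

An *ordinary step* uses Theorem 1 for $|e|\ge2$, and $c_e=h_e/\alpha$ for singletons. Then (6) holds for every $e$, and $c=\sum_ec_e$ satisfies

$$c(x)\ge\frac1\alpha\Bigl(\min(h(x),W)-\frac1{4R}\Bigr).\tag{9}$$

Ordinary steps make the gap small, but need not make it zero. To remove it, we move the whole gap into the singleton terms, which cut functions represent without loss. The algorithm is as follows.

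1. Start from $h_e=f_e+U$ and make $\alpha L$ ordinary steps.
2. Obtain a directed graph that describes all optimal labellings.
3. Build a new state in which every residual with $|e|\ge2$ vanishes on all optimal labellings.
4. Make $2\alpha L$ ordinary steps.
5. Make one more step, with $c_e=h_e$ for singletons.

**Theorem 2.** For a monotonous problem, this algorithm finds an optimal labelling and a state with zero gap. It uses $O(\Lambda r^4NL^3\log^22k)$ evaluations and $O(r^2L^2)$ maximum flows in networks with $O(rNL)$ arcs. All states and networks are described by rational numbers with a common denominator and $O(r^2L^3)$ bits.

*Proof. Stage 1.* The initial gap is at most $2mU<W$, and a step never increases the gap. By (9), an ordinary step gives a new gap $\gamma'$ with

$$\gamma'-\frac1{4R}\le\Bigl(1-\frac1\alpha\Bigr)\Bigl(\gamma-\frac1{4R}\Bigr).$$

Since $(1-1/\alpha)^{\alpha L}W\le2^{-L}W=\varepsilon/2$, the stage ends with $\gamma<1/R$.

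*Stage 2.* For a labelling $x$, consider the $R$ numbers $H_{ij}(x_i,x_j)$ belonging to all the current residuals. By (3) and (7), they are all below $1/R$ if $x$ is optimal. Otherwise their sum is at least $1$, so one of them is at least $1/R$.

Compute all $H_{ii}$, and the functions $\beta$ of (8) for $\Delta=1/R$. Then $x$ is optimal exactly when all the following indicators vanish:

- $[x_i\ge a,\ x_j\le\beta(a)]$, for each residual, each pair $i\ne j$ and each $a$ with $\beta(a)\ge0$;
- $[x_i=a]$, for each residual and each $i,a$ with $H_{ii}(a,a)\ge1/R$.

Form the graph of these $O(rN)$ arcs and the order arcs, as in Lemma 3. Optimal labellings correspond to the node sets that contain the source, omit the sink and have no outgoing arc.

We use the standard description of such sets [14]. Let $X_0$ be the nodes reachable from the source, and $X_\infty$ the nodes from which the sink is reachable. These sets are disjoint, since an optimal labelling exists. Number the strongly connected components $X_1,\dots,X_q$ of the remaining nodes so that no arc leads to a later component.

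Every set $X_0\cup\dots\cup X_s$, $0\le s\le q$, represents an optimal labelling. Conversely, every optimal labelling is represented by the union of $X_0$ and some of the components. In particular, an optimal labelling has been found.

*Stage 3.* List the nodes other than the source and sink in the order $X_0,X_1,\dots,X_q,X_\infty$, and by increasing label within each group. This list defines a maximal chain of $K^T$, and by restriction a maximal chain of each $K^e$. Let $\ell_e$ be the corresponding greedy minorant of $f_e$. All of them are found with $O(N)$ evaluations.

The separable function $\ell=\sum_e\ell_e$ equals $F$ on the chain. Its increments over the nodes of $X_s$, $1\le s\le q$, total zero, since their total is the difference of two optimal costs. Hence $\ell(z)=\min F=F(z)$ for every optimal $z$. As $\ell_e\le f_e$, it follows that $\ell_e(z)=f_e(z)$ for every $e$.

For $|e|\ge2$ put $h_e=f_e-\ell_e$. Add the one-pixel parts of these $\ell_e$ to the singleton costs, and shift each resulting singleton function to have minimum zero. This is a state in which

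$$h_e(z)=0\quad\text{whenever }|e|\ge2\text{ and }z\text{ is optimal}.\tag{10}$$

Each one-pixel part, and each original singleton cost, varies by at most $2Uk$. So the gap is at most $2NU\le W-1$.

*Stage 4.* Suppose that (10) holds and $\gamma\le W-1$. For optimal $z$ we have $c_e(z)=0$ when $|e|\ge2$, and so $c(z)=\gamma/\alpha$. For any other $x$, (3) and (9) give

$$c(x)\ge(\gamma+3/4)/\alpha.\tag{11}$$

Thus $v=\gamma/\alpha$, and every optimal $z$ minimises $c$. By the last assertion of Lemma 3, the functions subtracted from the residuals with $|e|\ge2$ vanish at $z$. So (10) is preserved, and the gap is multiplied by $1-1/\alpha$. At the end of the stage,

$$\gamma\le2^{-2L}W=2^{-L}\varepsilon/2\le\frac1{8r^2L}=\frac1{4\alpha}.$$

*Stage 5.* The singleton cut functions are now at least as large as in an ordinary step, so (11) still holds for non-optimal $x$. It gives $c(x)>\gamma$. For optimal $z$, (10) gives $c(z)=\gamma$. Hence $v=\gamma$, and the new gap is zero.

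*Counts.* There are $3\alpha L+1=O(r^2L^2)$ steps. By Theorem 1, each uses $O(rNL)$ arcs and $O(\Lambda r^2NL\log^22k)$ evaluations. Stages 2 and 3 fit within the same bounds.

A step multiplies the common denominator by $\alpha$, if the flow is taken integral after clearing denominators. Every coefficient of $c_e$ is at most $\max h_e$, because each arc indicator equals $1$ somewhere. So a step multiplies the bound on the magnitudes by at most $(NL)^{O(1)}$. Each step therefore adds $O(L)$ bits. ∎

## 3. TERMS OF HIGH ORDER

The factor (5) is exponential in the order. If only evaluations are counted, it can be replaced by a polynomial. We use multiplicative weights [13] and the quantile coupling that underlies the Lovász extension on products of chains [5]. The auxiliary computation handles sets of up to $k^n$ points, and no efficient time bound is claimed for it.

Let $f$ be submodular on a box $D\subseteq K^n$, with unknown minimum $f^*$. Suppose that we know a number $M>0$ and a set $S\subseteq D$ such that

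$$S\text{ contains all minimisers},\qquad f\le f^*+M\text{ on }S.\tag{12}$$

Put $\delta=M/(6n^2)$.

**Lemma 6.** Let a number $\theta$ with $|\theta-f^*|\le M$ be given. There is a test, using $O(n^3\operatorname{len}D\cdot\log k)$ evaluations, with the following guarantees. For each box marked low it supplies a *witness*, that is, a point $y$ of the box with $f(y)\le\theta+\delta$. A box marked high contains no $x\in S$ with $f(x)\le\theta$.

*Proof.* Let $B_1,\dots,B_q$ be the ascending family. Give weight $1$ to each pair $(s,x)$ with $x\in S\cap B_s$. The total weight is at most $k^{n+1}$. Repeat the following round while the total is at least $1$.

Regard $(s,x)$ as random, with probabilities proportional to the weights. For $0<\tau<1$, let $s(\tau)$ and $z_i(\tau)$ be the $\tau$-quantiles of $s$ and $x_i$. Here the $\tau$-quantile of $\xi$ is the least $a$ with $\Pr(\xi\le a)\ge\tau$.

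The points $z(\tau)$ form a chain. Moreover $z(\tau)\in B_{s(\tau)}$, because quantiles preserve inequalities and commute with the nondecreasing functions of $s$ that give the corners of $B_s$.

Evaluate $f$ on a maximal chain of $D$ through these points, and let $\ell$ be its greedy minorant. Whenever $f(z(\tau))\le\theta+\delta$, mark $B_{s(\tau)}$ low and record $z(\tau)$. Let $\rho$ be the probability that $B_s$ has just been marked.

Put

$$u(x)=\frac{\ell(x)-\theta}{2M},\qquad\eta=\frac{\delta}{2M}=\frac1{12n^2}.$$

On $S$ we have $u\le1$, since $\ell\le f\le\theta+2M$. For uniform $\tau$, the variable $z_i(\tau)$ has the distribution of $x_i$. As $\ell$ is separable and equals $f$ on the chain,

$$\mathbb E\,u(x)=\int_0^1\frac{f(z(\tau))-\theta}{2M}\,d\tau\ge(1-\rho)\eta-\rho\ge\eta-2\rho.$$

Indeed, the integrand is always at least $-1$. It exceeds $\eta$ unless $B_{s(\tau)}$ has just been marked, and those $\tau$ have measure $\rho$.

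Set the weights of the pairs with marked boxes to zero. Multiply every other weight by $1-u(x)/3$. Since this expression is at least $2/3$ on $S$, the total weight is multiplied by at most

$$\mathbb E\Bigl(1-\frac u3\Bigr)-\frac{2\rho}3\le1-\frac\eta3.$$

So after $O(n^3\log k)$ rounds the total is below $1$. Mark the remaining boxes high.

If a remaining box $B_s$ contained $x\in S$ with $f(x)\le\theta$, we would have had $u(x)\le0$ in every round. The weight of $(s,x)$ would then still be at least $1$, which is impossible. ∎

These tests allow the number $M$ in (12) to be halved repeatedly.

**Theorem 3.** Let $f$ be an integer-valued submodular function on a box $D\subseteq K^n$, with $|f|\le V$ for a known $V\ge2$. A minimiser can be found deterministically with

$$O(n^5\operatorname{len}D\cdot\log^2k\,\log V)$$

evaluations. For $D=K^n$ this is $O(n^6k\log^2k\log V)$.

*Proof.* Condition (12) holds for $S=D$ and $M=2V$. Once $M<1$, every point of $S$ is a minimiser. It therefore suffices to halve $M$ using $O(n^2\log k)$ tests.

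Take any $y\in S$ and test the single box $D$ with $\theta=f(y)-2\delta$. If the answer is low, replace $y$ by the witness and repeat. Each replacement lowers $f(y)$ by at least $\delta$, and $|\theta-f^*|\le M$ throughout. After at most $6n^2+1$ tests the answer is high, and then $f(y)<f^*+2\delta$.

From now on use $\theta=f(y)$. High boxes contain no minimiser, and all new witnesses have value at most $f^*+3\delta$. For every $i$, test the slices $\{x_i=a\}$. For every ordered pair $i\ne j$, run the procedure of Lemma 5. Let $Y$ be the set of witnesses obtained with this $\theta$, and put

$$S'=\{x\in D:\text{ for all }i,j\text{ some }w\in Y\text{ has }w_i\ge x_i,\ w_j\le x_j\}.$$

Let $x$ be a minimiser. Its slices are marked low, which provides the required witnesses for $i=j$. For $i\ne j$ the box $Q(x_i,x_j)$ contains $x$, so it lies in no high box. By Lemma 5 it contains a low box, and hence a witness. Thus $x\in S'$.

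By Lemma 2 applied to $f-f^*$, we have $f\le f^*+3n^2\delta=f^*+M/2$ on $S'$. So (12) holds for $S'$ and $M/2$. ∎

## 4. FORBIDDEN COMBINATIONS AND BINOCULAR STEREOVISION

The stereovision model of [16] uses the value $-\infty$. Let us allow this value, keeping (1) and the assumption that finite values are integers of magnitude at most $U$. The set $Z_e$ on which $g_e$ is finite is then closed under $\wedge$ and $\vee$. We assume that it is nonempty.

We say that the *domains are given* if, for all $e$, $t\in e$ and $a\in K$, the input specifies the least point $w^{ta}\in Z_e$ with $w^{ta}_t\ge a$, or says that there is none. Some such information is necessary, since otherwise a single finite entry could be hidden anywhere in a table.

**Lemma 7.** Let a monotonous problem have given domains. It reduces to a finite-valued integer monotonous problem with the same $\mathfrak I$ and $K$ and with bound $(NU)^{O(1)}$. One new evaluation costs one old evaluation and $O(r^2)$ operations. If the original problem has a labelling of finite quality, both problems have the same optimal labellings, and any transformation (2) that makes the new problem trivial does so for the original.

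*Proof.* We use the usual extension from a sublattice by closure and penalty. Let $z$ be the greatest point of $Z_e$, which is the join of the listed points. Put $|x|=\sum_{t\in e}x_t$, $P=2mU+1$ and

$$\pi(x)=\bigvee_{t\in e}w^{t,\min(x_t,z_t)}.$$

Thus $\pi(x)$ is the least point of $Z_e$ above $x\wedge z$. Define

$$\tilde f_e(x)=f_e(\pi(x))+P\bigl(|\pi(x)|-|x\wedge z|\bigr)+P\bigl(|x|-|x\wedge z|\bigr).$$

The function $f_e+P|\cdot|$ is submodular and nondecreasing on $Z_e$. Also $\pi(x\vee y)=\pi(x)\vee\pi(y)$ and $\pi(x\wedge y)\le\pi(x)\wedge\pi(y)$. So the composition of this function with $\pi$ is submodular. The rest of $\tilde f_e$ is separable, and hence $\tilde f_e$ is submodular.

On $Z_e$ we have $\tilde f_e=f_e$, and outside $Z_e$ we have $\tilde f_e\ge P-U$. A forbidden labelling therefore costs at least $P-mU>mU$, while an allowed one costs at most $mU$. This proves the assertion on optimal labellings. The assertion on triviality follows because $\tilde f_e\le f_e$, with equality at those labellings. ∎

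For example, let $T$ be an image grid with $k$ possible depths and arbitrary integer matching qualities. Let neighbouring depths $a,b$ have quality $-\omega_{tt'}(a-b)$ when $|a-b|\le\Delta_{tt'}$, and $-\infty$ otherwise. Here $\omega_{tt'}$ is convex and integer-valued, and $\Delta_{tt'}$ is a nonnegative integer. This problem is monotonous, and its domains are given by $w^{ta}=(a,\max(0,a-\Delta_{tt'}))$.

The model of [16] is the case $\omega=0$, for which a sparse exact network is immediate. For strictly convex $\omega$, such as a quadratic penalty, the usual network has of the order of $k\min(k,\Delta_{tt'})$ arcs per pair. The next theorem gives time $(|T|k)^{1+o(1)}(\log U)^{O(1)}$ for all these models.

## 5. COMPLEXITY OF MONOTONOUS LABELLING PROBLEMS

The preceding sections combine into the main result.

**Theorem 4.** Let a monotonous problem of order $r$ have integer terms of magnitude at most $U$. An optimal labelling, and rational numbers $\varphi_{et}(a)$ for which (2) is a trivial problem, can be found deterministically within either of the following bounds.

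**(a)** The number of evaluations is

$$O\bigl(r^4(2\log2k)^{r+1}\,N\log^3NU\bigr),$$

and the time is $N^{1+o(1)}(2\log2k)^r(r\log U)^{O(1)}$. For fixed $r$ the time is

$$(mk)^{1+o(1)}(\log U)^{O(1)}.$$

**(b)** The number of evaluations is $N(r\log NU)^{O(1)}$, with no restriction on time.

The exponents $O(1)$ are absolute. The same bounds hold if the terms may take the value $-\infty$ and the domains are given. In that case the algorithm either produces the stated output or correctly reports that every labelling has quality $-\infty$.

*Proof.* Theorem 2 and Section 2.1 give the required output.

For (a), take $\Lambda$ from (5) and use the flow algorithm quoted in Section 2.3. The other work consists of $r^{O(1)}$ operations per evaluation, together with sorting, prefix sums and graph searches on $O(rNL)$ items per step. All numbers have $O(r^2L^3)$ bits.

For (b), clear denominators and minimise residuals on boxes by Theorem 3, with $n\le r$ and $\log V=O(r^2L^3)$. This gives $\Lambda=(r\log NU)^{O(1)}$.

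For the value $-\infty$, apply Lemma 7. If the labelling found is forbidden, then all labellings are forbidden. ∎

For fixed order, the number of evaluations is optimal up to logarithmic factors, whatever the family $\mathfrak I$.

**Theorem 5.** Fix $T$, $\mathfrak I$ and $k\ge2$. Suppose that a randomised algorithm finds an optimal labelling with probability at least $2/3$ for every monotonous problem with values in $\{0,1\}$. Then it makes at least $mk/6$ evaluations in the worst case.

*Proof.* Fix a pixel $t_e\in e$ for every $e$. Choose a pair $(e,a)\in\mathfrak I\times K$ uniformly, put $g_e(x)=[x_{t_e}=a]$, and let all other terms be zero. This problem is monotonous.

Suppose that the algorithm makes at most $q$ evaluations. Fix its random bits and consider its run on the zero problem. Each evaluation in this run has a different answer for exactly one pair $(e,a)$. The output of the run is optimal for exactly $m$ pairs. Hence the success probability is at most $(q+m)/(mk)\le q/(mk)+1/2$, and $q\ge mk/6$. ∎

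## CONCLUSION

For integer monotonous problems of bounded order, a trivial equivalent can be constructed in time almost linear in the number $N$ of parameters that describe it, up to a polynomial in $\log U$. For pairwise problems this lowers the exponent of the number of labels from two to one, which is the least possible. For arbitrary order, the number of evaluations stays nearly linear in the number of labels and is polynomial in the order.

Two questions remain open. We do not know whether the running time can be polynomial in the order while staying almost linear in the number of labels. Nor do we know whether the dependence on $\log U$ can be removed.

## REFERENCES

[1] Aggarwal, A., and Park, J., Notes on searching in multidimensional monotone arrays, in: Proc. FOCS, 1988.

[2] Ajanthan, T., Hartley, R., and Salzmann, M., Memory efficient max flow for multi-label submodular MRFs, in: Proc. CVPR, 2016.

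[3] Axelrod, B., Liu, Y.P., and Sidford, A., Near-optimal approximate discrete and continuous submodular function minimization, in: Proc. SODA, 2020.

[4] Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., and Vladu, A., Decomposable submodular function minimization via maximum flow, in: Proc. ICML, 2021.

[5] Bach, F., Submodular functions: from discrete to continuous domains, Mathematical Programming, Vol. 175, 2019.

[6] van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A., A deterministic almost-linear time algorithm for minimum-cost flow, in: Proc. FOCS, 2023.

[7] Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M., On the approximation of submodular functions, arXiv:1304.4948, 2013.

[8] Edmonds, J., Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

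[9] Hochbaum, D.S., An efficient algorithm for image segmentation, Markov random fields and related problems, Journal of the ACM, Vol. 48, 2001.

[10] Ishikawa, H., Exact optimization for Markov random fields with convex priors, IEEE Transactions on Pattern Analysis and Machine Intelligence, Vol. 25, 2003.

[11] Kolmogorov, V., Thapper, J., and Živný, S., The power of linear programming for general-valued CSPs, SIAM Journal on Computing, Vol. 44, 2015.

[12] Lee, Y.T., Sidford, A., and Wong, S.C., A faster cutting plane method and its implications for combinatorial and convex optimization, in: Proc. FOCS, 2015.

[13] Littlestone, N., and Warmuth, M.K., The weighted majority algorithm, Information and Computation, Vol. 108, 1994.

[14] Picard, J.-C., and Queyranne, M., On the structure of all minimum cuts in a network and applications, Mathematical Programming Study, Vol. 13, 1980.

[15] Schlesinger, D., and Flach, B., Transforming an arbitrary minsum problem into a binary one, Technical Report TUD-FI06-01, TU Dresden, 2006.

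[16] Schlesinger, M.I., and Flach, B., Analysis of optimal labelling problems and their application to image segmentation and binocular stereovision.

[17] Topkis, D.M., Minimizing a submodular function on a lattice, Operations Research, Vol. 26, 1978.

[18] Werner, T., A linear programming approach to max-sum problem: a review, IEEE Transactions on Pattern Analysis and Machine Intelligence, Vol. 29, 2007.
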